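\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\p}{\partial}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\rot}{\operatorname{\mathbf{rot}}}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{A Short Proof of Unique Continuation and Observability Estimates for 2-D Stokes Equations with a Navier Slip Condition in Simply Connected Domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Y.~Liu and C.~Zhang on the Stokes equations in a bounded, simply connected planar domain of class $C^3$, with zero normal velocity and zero vorticity on the boundary. The theorem consists of a unique continuation estimate at one time and an observability estimate from a set $E$ of times of positive measure. Both are derived from one convexity lemma, whose weight is a multiple of the squared modulus of the Riemann map. No unique continuation result for the heat equation is quoted, and no propagation of smallness is needed. The observability constant obtained is $Ne^{N/|E|}$.
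\end{abstract}

\noindent\textbf{Keywords.} Stokes equations, unique continuation estimate, observability estimate, logarithmic convexity, Riemann map\medskip

\noindent\textbf{AMS Subject Classifications.} 93B07, 35Q30, 35B60

\section{Introduction and Main Results}

Throughout, $T$ is a positive number and $\Omega$ is a bounded, simply connected domain of class $C^3$ in $\mathbb{R}^2$, with outward unit normal $\bn$. For a vector field $\bv$ and a function $\psi$, put $\rot\bv=\p_1v_2-\p_2v_1$ and $\curl\psi=(\p_2\psi,-\p_1\psi)$. We study the Stokes equations
\begin{equation}\label{stokes}
\begin{cases}
\bu_t-\Delta\bu-\nabla p=0&\text{in }\Omega\times(0,T),\\
\nabla\cdot\bu=0&\text{in }\Omega\times(0,T),\\
\rot\bu=0,\quad\bu\cdot\bn=0&\text{on }\p\Omega\times(0,T),
\end{cases}
\end{equation}
whose last line is a particular case of the Navier slip condition.

Liu and Zhang \cite{LZ} proved a quantitative unique continuation estimate for \eqref{stokes}, and deduced observability from measurable sets in time. Their proof quotes two substantial results. One is the interpolation inequality for the Dirichlet heat equation in \cite[Theorem 6]{AEWZ}, which they apply to the vorticity. The other is the density point and telescoping series argument of \cite{PW2}.

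Several proofs of such interpolation inequalities are known. The one in \cite{AEWZ} goes through a spectral inequality of Lebeau--Robbiano type \cite{LR}, and hence through quantitative unique continuation for an elliptic equation in one more variable. In convex or star-shaped domains there is a direct proof, by logarithmic convexity with a Gaussian weight \cite{PW1,PW2,Ph}. This method has its roots in \cite{Po,EFV,EKPV}. It reaches general domains by cutting off the solution, estimating the resulting errors, and propagating smallness along chains of balls and up to the boundary \cite{PWZ,Ph}. For the Neumann problem in smooth domains, Buffe and Phung \cite{BP} avoid the propagation by combining a family of Morse weights whose critical points have been moved into the observation region.

The purpose of this paper is to show that, for the domains considered in \cite{LZ}, one explicit weight replaces all these constructions. A complete proof then takes a few pages.

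We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, for scalar and vector functions alike, and $|E|$ for the Lebesgue measure of $E$. The space of divergence-free fields tangent to the boundary is
\[
L^2_\sigma(\Omega)=\{\bv\in L^2(\Omega;\mathbb{R}^2):\ (\bv,\nabla q)=0\ \text{for all }q\in H^1(\Omega)\}.
\]
As in \cite{LZ}, solutions of \eqref{stokes} are taken in the class
\[
C([0,T];L^2_\sigma(\Omega))\cap C^1((0,T];L^2_\sigma(\Omega))\cap C((0,T];H^2(\Omega)).
\]
The letter $N$ denotes positive constants that depend only on $\Omega$ and on the observation region $\omega$.

\begin{theorem}\label{main}
Let $\Omega\subset\mathbb{R}^2$ be a bounded, simply connected domain of class $C^3$, and let $\omega\subset\Omega$ be open and nonempty. There are $N=N(\Omega,\omega)$ and $\alpha=\alpha(\Omega,\omega)\in(0,1)$ such that, for all $T>0$ and $\bu_0\in L^2_\sigma(\Omega)$, the solution of \eqref{stokes} with $\bu(0)=\bu_0$ has the following properties.

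\noindent$(i)$ For $0\leq t_1<t_2\leq T$,
\begin{equation}\label{uc}
\|\bu(t_2)\|\leq\Big(Ne^{\frac{N}{t_2-t_1}}\|\bu(t_2)\|_{L^2(\omega)}\Big)^{\alpha}\|\bu(t_1)\|^{1-\alpha}.
\end{equation}
$(ii)$ For every measurable $E\subset(0,T)$ with $|E|>0$,
\begin{equation}\label{obs}
\|\bu(T)\|\leq Ne^{\frac{N}{|E|}}\int_E\|\bu(t)\|_{L^2(\omega)}\,dt.
\end{equation}
\end{theorem}

This is \cite[Theorem 1.1]{LZ}, except that the constant in $(ii)$ is there an unspecified $N(\Omega,\omega,E,T)$.

The proof has three steps. $(a)$ We take a Riemann map $\Phi$ of $\Omega$ onto the unit disc that vanishes at a point of $\omega$, and put $\varphi=\varepsilon|\Phi|^2$. For the vorticity $w$, we show that $\log\|e^{-\tau\varphi}w(b-1/\tau)\|$ is a convex function of a power of $\tau$ with exponent less than one. $(b)$ We use this convexity at three values of $\tau$, and return to the velocity by one integration by parts. This gives \eqref{uc}. $(c)$ We apply \eqref{uc} once, to bound a weighted supremum of $\|\bu(t)\|$. This gives \eqref{obs}.

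Some remarks on the origin of these steps:
\begin{itemize}
\item The commutator computation in $(a)$ and the three-point argument in $(b)$ follow Phung \cite[Section 2.1]{Ph}. Scaling a weight down to obtain an exponent less than one is an idea from \cite{BP}. The contribution here is the conformal weight. Its four properties in Lemma~\ref{weight} control the commutator on all of $\Omega$ with no error term, so the argument is no longer than in a disc. This uses that $\Omega$ is planar and simply connected, which the general methods above do not require.
\item Working with the vorticity is the idea of \cite{LZ}, where the return to the velocity is made by Sobolev interpolation and $H^3$ bounds.
\item Step $(c)$ replaces the density point and the telescoping series of \cite{PW2}. Choosing times according to the measure of $E\cap(0,t)$ is borrowed from \cite{WZ,LW}, where it is combined with a telescoping series.
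\end{itemize}

Section 2 expands the solutions in eigenfunctions and constructs the weight. Section 3 proves Theorem~\ref{main}. Section 4 records the resulting cost of null controls.

\section{Some Preliminaries}

We quote two classical regularity facts, neither of which concerns unique continuation.

\begin{itemize}
\item[(F1)] Let $\{e_j\}_{j\geq1}$ be an orthonormal basis of $L^2(\Omega)$ made of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\lambda_1\leq\lambda_2\leq\cdots$. Since $\p\Omega$ is $C^3$, we have $e_j\in C^2(\overline\Omega)$ and $\|e_j\|_{H^3(\Omega)}\leq N\lambda_j^{3/2}$ (see \cite[Theorems 6.14 and 8.13]{GT}).
\item[(F2)] Identify $\mathbb{R}^2$ with $\mathbb{C}$. For each $x_0\in\Omega$ there is a conformal bijection $\Phi$ of $\Omega$ onto the unit disc with $\Phi(x_0)=0$. Since $\p\Omega$ is a $C^3$ Jordan curve, $\Phi$ extends to a $C^2$ diffeomorphism of the closures. In particular $\Phi'\neq0$ on $\overline\Omega$. These are the theorems of Riemann and Kellogg--Warschawski (see \cite[Theorems 3.5 and 3.6]{Pom}).
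\end{itemize}

We shall also use the integration by parts formula
\begin{equation}\label{green}
(\rot\bv,\psi)=(\bv,\curl\psi),\qquad \bv\in H^1(\Omega;\mathbb{R}^2),\quad\psi\in H^1_0(\Omega).
\end{equation}
The first lemma is standard.

\begin{lemma}\label{expansion}
The fields $\bv_j=\lambda_j^{-1/2}\curl e_j$ form an orthonormal basis of $L^2_\sigma(\Omega)$. For $\bu_0=\sum_ja_j\bv_j$, Equations \eqref{stokes} have exactly one solution with $\bu(0)=\bu_0$. This solution and its vorticity $w=\rot\bu$ are
\begin{equation}\label{series}
\bu(t)=\sum_ja_je^{-\lambda_jt}\bv_j,\qquad w(t)=\sum_j\lambda_j^{1/2}a_je^{-\lambda_jt}e_j.
\end{equation}
\end{lemma}

\begin{proof}
The operator $\curl$ maps $H^1_0(\Omega)$, normed by $\|\nabla\psi\|$, isometrically into $L^2_\sigma(\Omega)$. To see that it is onto, extend $\bv\in L^2_\sigma(\Omega)$ by zero. The extension is divergence free in $\mathbb{R}^2$, so it equals $\curl\psi$ for some $\psi\in H^1_{loc}(\mathbb{R}^2)$. This $\psi$ is constant on the connected set $\mathbb{R}^2\setminus\overline\Omega$, and subtracting the constant gives $\psi\in H^1_0(\Omega)$. As $\{\lambda_j^{-1/2}e_j\}$ is an orthonormal basis of $H^1_0(\Omega)$, the first claim follows.

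We have $\rot\bv_j=\lambda_j^{1/2}e_j\in H^1_0(\Omega)$, $-\Delta\bv_j=\lambda_j\bv_j$ and $\|\bv_j\|_{H^2(\Omega)}\leq N\lambda_j$. Hence \eqref{series} defines a solution, with $p=0$. Conversely, $-\Delta=\curl\rot$ on divergence-free fields, so by \eqref{green} every solution satisfies
\[
\frac{d}{dt}(\bu,\bv_j)=-(\curl\rot\bu,\bv_j)=-(\rot\bu,\rot\bv_j)=-\lambda_j(\bu,\bv_j).
\]
It is therefore given by \eqref{series}.
\end{proof}

By \eqref{series}, $\|\bu(t)\|$ and $\|w(t)\|$ are nonincreasing. Since $xe^{-x}\leq1$, we also have, for $0\leq s<t$,
\begin{equation}\label{smooth}
\lambda_1\|\bu(t)\|^2\leq\|w(t)\|^2\leq\frac{\|\bu(s)\|^2}{2(t-s)},\qquad
\|\nabla w(t)\|\leq\frac{\|\bu(s)\|}{t-s}.
\end{equation}

Now fix an open disc $B$ with $\overline B\subset\omega$. Let $x_0$ be its center, and let $\Phi$ be as in (F2).

\begin{lemma}\label{weight}
There are $\varepsilon>0$ and $\gamma\in(0,1)$ such that $\varphi=\varepsilon|\Phi|^2$ satisfies
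\begin{equation}\label{four}
\nabla^2\varphi\leq\tfrac14\mathrm{Id},\quad|\nabla\varphi|^2\geq\gamma\varphi,\quad\Delta^2\varphi\geq0\quad\text{in }\Omega;\qquad\p_{\bn}\varphi\geq0\quad\text{on }\p\Omega.
\end{equation}
Here $\nabla^2\varphi$ is the Hessian. Moreover, $\varphi\in C^2(\overline\Omega)$, $\Delta\varphi\in C^1(\overline\Omega)$, $\Delta^2\varphi$ is bounded, and $0<\varphi\leq\varepsilon$ on $\overline\Omega\setminus\{x_0\}$.
\end{lemma}

\begin{proof}
Since $\Phi\in C^2(\overline\Omega)$, we can fix $\varepsilon$ so small that the first inequality holds. Since $\Phi$ is holomorphic,
\[
\Delta\varphi=4\varepsilon|\Phi'|^2,\qquad|\nabla\varphi|^2=\varphi\,\Delta\varphi,\qquad\Delta^2\varphi=16\varepsilon|\Phi''|^2.
\]
This gives the second and third inequalities, with $\gamma=\min_{\overline\Omega}\Delta\varphi\in(0,\frac12]$. The fourth holds because $\varphi$ attains its maximum $\varepsilon$ at every boundary point. The remaining claims follow from these formulas and (F2).
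\end{proof}

\section{Unique Continuation Estimates}

In the next two lemmas, $w(t)=\sum_jc_je^{-\lambda_jt}e_j$ is a \emph{finite}, nonzero sum. Thus $w$ solves the Dirichlet heat equation for all $t\in\mathbb{R}$, it is smooth in $t$ with values in $C^2(\overline\Omega)$, and $\|w(t)\|$ is positive and nonincreasing.

\begin{lemma}\label{convex}
Let $b\in\mathbb{R}$, and set $f(\tau)=e^{-\tau\varphi}w(b-1/\tau)$ for $\tau>0$. Then $\log\|f(\tau)\|$ is a convex function of $\tau^{1-\gamma}$.
\end{lemma}

\begin{proof}
In this proof a prime denotes $d/d\tau$. Both $f$ and $f'$ vanish on $\p\Omega$. The heat equation gives
\[
f'=-\varphi f+\tau^{-2}e^{-\tau\varphi}\Delta(e^{\tau\varphi}f)=-\cS f+\tau^{-1}\cA f,
\]
where
\[
\cS f=-\tau^{-2}\Delta f+Vf,\qquad V=\varphi-|\nabla\varphi|^2,\qquad\cA f=2\nabla\varphi\cdot\nabla f+f\Delta\varphi.
\]

We first bound the two parts of $(\cS f,\cA f)$. By \eqref{four},
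\[
2\nabla\varphi\cdot\nabla V=2|\nabla\varphi|^2-4\nabla^2\varphi(\nabla\varphi,\nabla\varphi)\geq|\nabla\varphi|^2\geq\gamma\varphi\geq\gamma V.
\]
Since $f\cA f=\nabla\cdot(f^2\nabla\varphi)$, we get $(f,\cA f)=0$ and
\begin{equation}\label{part1}
2(Vf,\cA f)=-2\int_\Omega f^2\,\nabla\varphi\cdot\nabla V\,dx\leq-\gamma(Vf,f).
\end{equation}
For the other part we use Rellich's identity, which follows from the product rule:
\[
\nabla\cdot\big((\cA f)\nabla f-|\nabla f|^2\nabla\varphi\big)
=(\cA f)\Delta f+2\nabla^2\varphi(\nabla f,\nabla f)+\tfrac12\nabla(f^2)\cdot\nabla\Delta\varphi.
\]
On $\p\Omega$ we have $f=0$ and $\nabla f=(\p_{\bn}f)\bn$, so the field on the left has normal component $(\p_{\bn}f)^2\p_{\bn}\varphi$. Integrate over $\Omega$. The last term may be integrated by parts, because $f^2\in H^1_0(\Omega)$ and both $\nabla\Delta\varphi$ and $\Delta^2\varphi$ are bounded. With \eqref{four}, this yields
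\begin{equation}\label{part2}
\begin{split}
2(-\Delta f,\cA f)&=\int_\Omega\big(4\nabla^2\varphi(\nabla f,\nabla f)-f^2\Delta^2\varphi\big)\,dx-2\int_{\p\Omega}(\p_{\bn}f)^2\p_{\bn}\varphi\,ds\\
&\leq\|\nabla f\|^2.
\end{split}
\end{equation}

Next, set
\[
D=(\cS f,f)=\tau^{-2}\|\nabla f\|^2+(Vf,f),\qquad Q=D/\|f\|^2.
\]
Then $(\|f\|^2)'=-2D$ and $D'=-2\tau^{-3}\|\nabla f\|^2+2(\cS f,f')$. By \eqref{part1}, \eqref{part2} and $\gamma<1$,
\[
\begin{split}
D'+2\|\cS f\|^2&=-2\tau^{-3}\|\nabla f\|^2+2\tau^{-1}(\cS f,\cA f)\\
&\leq-\tau^{-3}\|\nabla f\|^2-\gamma\tau^{-1}(Vf,f)\leq-\gamma\tau^{-1}D.
\end{split}
\]
As $D^2\leq\|\cS f\|^2\|f\|^2$, it follows that
\[
Q'=\frac{D'}{\|f\|^2}+\frac{2D^2}{\|f\|^4}\leq\frac{D'+2\|\cS f\|^2}{\|f\|^2}\leq-\frac{\gamma}{\tau}\,Q.
\]
Hence $\tau^\gamma Q$ is nonincreasing. The derivative of $\log\|f\|$ with respect to $\tau^{1-\gamma}$ equals $-\tau^\gamma Q/(1-\gamma)$, and is therefore nondecreasing.
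\end{proof}

\begin{lemma}\label{heat}
There is $\theta=\theta(\Omega,\omega)\in(0,1)$ such that, for all $s<t$,
\begin{equation}\label{heatineq}
\|w(t)\|^2\leq4e^{\frac{2\varepsilon}{t-s}}\,\|w(t)\|_{L^2(B)}^{\theta}\,\|w(s)\|^{2-\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=\min_{\overline\Omega\setminus B}\varphi>0$. For $L>2$, define $\theta\in(0,1)$ by
\[
2^{1-\gamma}=(1-\theta)+\theta L^{1-\gamma}.
\]
Because $0<\gamma<1$, we have $\theta L\to\infty$ as $L\to\infty$. Fix $L$ with $\theta L\mu\geq4\varepsilon$.

We may assume $\|w(s)\|=1$. Let $\tau\geq1/(t-s)$, and take $b=t+1/(L\tau)$ in Lemma~\ref{convex}. The parameters $\tau$, $2\tau$, $L\tau$ then correspond to three times in $[s,t]$, the last of which is $t$. So
\[
\|f(\tau)\|\leq1,\qquad\|f(2\tau)\|\geq e^{-2\varepsilon\tau}\|w(t)\|,\qquad\|f(L\tau)\|\leq\|w(t)\|_{L^2(B)}+e^{-L\mu\tau}.
\]
Lemma~\ref{convex} gives $\|f(2\tau)\|\leq\|f(\tau)\|^{1-\theta}\|f(L\tau)\|^\theta$. Using $(x+y)^\theta\leq x^\theta+y^\theta$ and the choice of $L$, we obtain
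\[
\|w(t)\|\leq e^{2\varepsilon\tau}\|w(t)\|^\theta_{L^2(B)}+e^{-2\varepsilon\tau}.
\]
Choose $\tau$ so that $e^{2\varepsilon\tau}=2e^{\frac{2\varepsilon}{t-s}}/\|w(t)\|$. This is admissible because $\|w(t)\|\leq1$. The last term is then at most $\frac12\|w(t)\|$, and \eqref{heatineq} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
$(i)$ Both sides of \eqref{uc} are continuous and positively homogeneous of degree one in $\bu_0\in L^2_\sigma(\Omega)$. We may thus assume that the sums \eqref{series} are finite and that $\|\bu(t_1)\|=1$. Write $d=t_2-t_1$ and $w=\rot\bu$.

Fix a nonnegative $\eta\in C_0^\infty(\omega)$ equal to $1$ on $B$. By \eqref{green}, Poincar\'e's inequality and \eqref{smooth}, at time $t_2$ we have
\[
\|w\|^2_{L^2(B)}\leq(\rot\bu,\eta w)=(\bu,\curl(\eta w))\leq N\|\bu\|_{L^2(\omega)}\|\nabla w\|\leq\frac Nd\,\|\bu\|_{L^2(\omega)}.
\]
Also $\|w(t_1+d/2)\|^2\leq1/d$ by \eqref{smooth}. Lemma~\ref{heat}, with $s=t_1+d/2$ and $t=t_2$, now gives
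\[
\lambda_1\|\bu(t_2)\|^2\leq\|w(t_2)\|^2\leq\frac Nd\,e^{\frac{4\varepsilon}{d}}\,\|\bu(t_2)\|_{L^2(\omega)}^{\theta/2}.
\]
Since $1/d\leq e^{1/d}$, this proves \eqref{uc} with $\alpha=\theta/4$.

\medskip
$(ii)$ Let $\bu_0\in L^2_\sigma(\Omega)$ be arbitrary. Keep $N$ and $\alpha$ fixed as in \eqref{uc}, and let $K=8(N+1)/\alpha$. Define
\[
m(t)=|E\cap(0,t)|,\qquad I=\int_E\|\bu(t)\|_{L^2(\omega)}\,dt,
\]
\[
M=\sup\big\{e^{-K/m(t)}\|\bu(t)\|:\ 0<t\leq T,\ m(t)>0\big\}\leq\|\bu_0\|.
\]
Take $t\in(0,T]$ with $m(t)>0$, and put $\delta=\alpha m(t)/4$. Since $m$ is continuous and nondecreasing, there are $0<t_1<r<t$ with
\[
m(t_1)=m(t)-2\delta=(1-\alpha/2)\,m(t),\qquad m(r)=m(t)-\delta.
\]
The set $E\cap(r,t)$ has measure $\delta$, so it contains a time $t_2$ with $\|\bu(t_2)\|_{L^2(\omega)}\leq I/\delta\leq e^{1/\delta}I$. Moreover, $t_2-t_1\geq m(r)-m(t_1)=\delta$. By \eqref{uc} and the definition of $M$,
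\[
\|\bu(t)\|\leq\|\bu(t_2)\|\leq\Big(Ne^{\frac{N+1}{\delta}}I\Big)^\alpha\Big(e^{\frac{K}{m(t_1)}}M\Big)^{1-\alpha}.
\]
Since $1-\alpha\leq(1-\alpha/2)^2$, the exponents on the right satisfy
\[
\frac{\alpha(N+1)}{\delta}+\frac{(1-\alpha)K}{m(t_1)}=\frac{K}{m(t)}\Big(\frac\alpha2+\frac{1-\alpha}{1-\alpha/2}\Big)\leq\frac{K}{m(t)}.
\]
Multiplying by $e^{-K/m(t)}$ and taking the supremum over $t$, we get $M\leq(NI)^\alpha M^{1-\alpha}$. As $M$ is finite, $M\leq NI$. Since $m(T)=|E|$, this gives $\|\bu(T)\|\leq Ne^{K/|E|}I$. Both \eqref{uc} and \eqref{obs} therefore hold with $K$ in place of $N$.
\end{proof}

\section{An Application}

The usual duality argument, as in \cite[Section 4]{LZ}, turns \eqref{obs} into a bound on the cost of null controls. Let $U(t)$ be the self-adjoint semigroup on $L^2_\sigma(\Omega)$ defined by \eqref{series}, and let $P$ be the orthogonal projection onto $L^2_\sigma(\Omega)$. If a force $\mathbf{f}$ is placed on the right of the first equation in \eqref{stokes}, the state at time $T$ is
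\[
\bu(T;\mathbf{f})=U(T)\bu_0+\int_0^TU(T-t)P\mathbf{f}(t)\,dt.
\]

\begin{corollary}
Let $\Omega$, $\omega$, $E$ and $N$ be as in Theorem~\ref{main}. For each $\bu_0\in L^2_\sigma(\Omega)$ there is a force $\mathbf{f}$, vanishing outside $\omega\times E$, such that
\[
\bu(T;\mathbf{f})=0\qquad\text{and}\qquad\|\mathbf{f}\|_{L^\infty(0,T;L^2(\Omega))}\leq Ne^{\frac N{|E|}}\|\bu_0\|.
\]
\end{corollary}

\begin{proof}
For $\bv\in L^2_\sigma(\Omega)$, let $R\bv\in L^1(E;L^2(\omega))$ be the function $t\mapsto U(T-t)\bv|_\omega$. By \eqref{obs} for the set $\{T-t:t\in E\}$, the linear functional $R\bv\mapsto-(\bu_0,U(T)\bv)$ is well defined and has norm at most $Ne^{N/|E|}\|\bu_0\|$. By the Hahn--Banach theorem it is represented by some $\mathbf{f}\in L^\infty(E;L^2(\omega))$ with the same bound. Extend $\mathbf{f}$ by zero. Then $(\bu(T;\mathbf{f}),\bv)=0$ for all $\bv\in L^2_\sigma(\Omega)$.
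\end{proof}

\begin{thebibliography}{99}

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.

\bibitem{BP} R. Buffe and K. D. Phung, Observation estimate for the heat equations with Neumann boundary condition via logarithmic convexity, arXiv:2105.12977.

\bibitem{EFV} L. Escauriaza, F. J. Fern\'andez and S. Vessella, Doubling properties of caloric functions, \emph{Appl. Anal.} 85 (2006), 205--223.

\bibitem{EKPV} L. Escauriaza, C. E. Kenig, G. Ponce and L. Vega, Hardy's uncertainty principle, convexity and Schr\"odinger evolutions, \emph{J. Eur. Math. Soc.} 10 (2008), 883--907.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

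\bibitem{LW} Yuanhang Liu and W. Wu, Sharp spectral inequalities on measurable sets for boundary-degenerate elliptic operators and their applications, arXiv:2612.46579.

\bibitem{LZ} Yuning Liu and C. Zhang, Unique continuation and observability estimates for 2-D Stokes equations with the Navier slip boundary condition, arXiv:1205.5950.

\bibitem{Ph} K. D. Phung, Carleman commutator approach in logarithmic convexity for parabolic equations, arXiv:1802.05949.

\bibitem{PW1} K. D. Phung and G. Wang, Quantitative unique continuation for the semilinear heat equation in a convex domain, \emph{J. Funct. Anal.} 259 (2010), 1230--1247.

\bibitem{PW2} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, \emph{J. Eur. Math. Soc.} 15 (2013), 681--703.

\bibitem{PWZ} K. D. Phung, L. Wang and C. Zhang, Bang-bang property for time optimal control of semilinear heat equation, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 31 (2014), 477--499.

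\bibitem{Pom} Ch. Pommerenke, \emph{Boundary Behaviour of Conformal Maps}, Springer, 1992.

\bibitem{Po} C.-C. Poon, Unique continuation for parabolic equations, \emph{Comm. Partial Differential Equations} 21 (1996), 521--539.

\bibitem{WZ} M. Wang and C. Zhang, Observability from measurable sets for heat equations with bounded space-time potentials, arXiv:2611.16811.

\end{thebibliography}
\end{document}
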